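# Sparse Encoders from Universal Discretization: The Exact Threshold for Efficient Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse-aware functional networks use a convolutional encoder to extract a sparse approximation from finitely many samples. The encoder of Li, Huang, Feng, Zhou and Kutyniok requires small mutual coherence, although the estimator it imitates needs only universal discretization. We determine which discretization constants $C_1,C_2$ allow an encoder to be constructed in polynomial time, when the lower inequality holds for $2s$-sparse functions and the upper one for a large multiple of $s$. The threshold for $C_2/C_1$ is given by a Gaussian variational formula and lies strictly between 9 and 10. The sharp threshold for $\ell_1$ minimization under the same hypothesis is $3+2\sqrt2\approx5.83$. Below our threshold, we construct stable decoders and convolutional encoders of polynomial size, unconditionally. Above it, no efficient construction exists if detection in the spiked Wishart model is hard. Both results hold for every order of discretization.

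## 1 Introduction

A neural network that approximates a nonlinear functional must first turn samples of the input function into a short representation. Li et al. (2026) use a convolutional neural network (CNN) that outputs an $s$-sparse coefficient vector with respect to a dictionary. Their analysis has two hypotheses. Universal discretization says that the samples preserve the norms of sparse functions up to constants $C_1,C_2$. A bound on mutual coherence makes the thresholding iteration inside the CNN converge.

The first hypothesis already guarantees that the best $s$-term fit to the samples is accurate, whatever the constants are. That fit searches over all supports, however. The second hypothesis removes the search, but it limits $s$ to $O(\sqrt m)$ when there are $m$ samples and at least $2m$ atoms. We therefore ask: *for which constants does universal discretization alone give an efficiently constructible encoder?*

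Our **contributions** are as follows.

- *A variational threshold.* For each order $t\ge2$ we define a constant $\kappa_t$ by a scalar Gaussian problem. If $C_2/C_1<\kappa_t$, stable sparse recovery takes polynomial time (Theorem 3).
- *A matching lower bound.* If $C_2/C_1>\kappa_t$, stable recovery is as hard as detecting a negative Wishart spike below the spectral threshold (Theorem 5).
- *CNN encoders without coherence.* Below the threshold we obtain polynomial-size CNNs whose error is controlled by the best $s$-term error of the individual input. The constant has the optimal order in $s$ (Theorem 6).
- *Explicit estimates.* We prove $9<\kappa_2<10$. For every $t\ge2$, $\kappa_t$ exceeds the sharp threshold of $\ell_1$ minimization by a factor of more than $1.38$ (Proposition 8).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the main results, Section 5 makes them explicit, and Section 6 concludes. The proofs are in the appendices.

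## 2 Related works

### 2.1 Discretization and sparse encoders

Dai and Temlyakov (2023) derived Lebesgue-type inequalities for sparse recovery from universal discretization. Li et al. (2026) gave a version that uses only samples. Under a coherence condition they approximate it by a CNN, building on the unrolled iteration of Chen et al. (2018).

### 2.2 Restricted isometry and computational limits

For orthonormal dictionaries, universal discretization in $L_2$ is the restricted isometry property of Candès and Tao (2005). The best published guarantee that we know is due to Cai and Zhang (2014). At order $ts$, $\ell_1$ minimization succeeds if
$$C_2/C_1<\kappa_t^{\ell_1}:=(\sqrt t+\sqrt{t-1})^2 .$$
This is sharp for $\ell_1$ minimization (Davies and Gribonval, 2009, for $t=2$; Cai and Zhang, 2014). The counterexamples are multiples of orthogonal projections, so imposing the upper inequality on more vectors does not help that method.

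Hardness results for sparse regression include Zhang et al. (2014) and the condition-number bound of Lin et al. (2026). Kelner et al. (2024) and Buhai et al. (2024) reduce from negatively spiked models. These results concern orders of growth and do not locate a constant threshold.

### 2.3 Sources of the methods

Our algorithm combines three known ideas: the energy increment of weak regularity lemmas (Frieze and Kannan, 1999; Trevisan et al., 2009), minimum-norm moment relaxations (Karmalkar et al., 2019), and the reduction of global correlation (Barak et al., 2011). Our reduction uses the quiet planting of Bandeira et al. (2020). Turning the obstruction to a semidefinite program into a hard instance follows the pattern of Raghavendra (2008).

## 3 Preliminaries and Background

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|x\|_0$ for the number of nonzero entries. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. The symbol $\gamma$ denotes a standard Gaussian variable, and $\varphi$ is its density.

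Let $\nu$ be a probability measure on a compact set $\Omega$, and let $\mathcal D_N=\{u_i\}_{i=1}^N\subset\mathcal C(\Omega)$ be orthonormal in $L_2(\nu)$. Let $\Sigma_r$ be the set of combinations of at most $r$ atoms, and put $\sigma_s(f)=\inf_{g\in\Sigma_s}\|f-g\|_{\mathcal C(\Omega)}$. For points $\xi_1,\dots,\xi_m$, put $\tilde f^m=(f(\xi_j))_{j\le m}$. CNNs are the strided multi-channel ReLU networks of Li et al. (2026).

### 3.2 Sparse approximation from finite samples

**Assumption 1.** For given $2\le t\le L\le\infty$,
$$\frac1m\sum_{j=1}^m f(\xi_j)^2\ge C_1\|f\|_{L_2}^2\quad(f\in\Sigma_{ts}),\qquad \frac1m\sum_{j=1}^m f(\xi_j)^2\le C_2\|f\|_{L_2}^2\quad(f\in\Sigma_{Ls}).$$

Li et al. use $t=L=2$. Our positive results take $L$ to be a large constant, and our negative result holds even for $L=\infty$.

With $\kappa=C_2/C_1$, the matrix $A=(mC_2)^{-1/2}(u_i(\xi_j))_{j,i}$ satisfies
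$$\|Av\|^2\ge\kappa^{-1}\|v\|^2\quad(\|v\|_0\le ts),\qquad \|Av\|\le\|v\|\quad(\|v\|_0\le Ls).\tag{1}$$
Let $\mathcal A(t,L,\kappa)$ be the class of pairs $(A,s)$ satisfying (1).

**Definition 1.** A *stable decoder* for $\mathcal A(t,L,\kappa)$ receives a pair $(A,s)$ in this class, a vector $y$ and an integer $J$. It returns $\hat x$ such that, for every $s$-sparse $x$,
$$\|\hat x-x\|\le2^{-J}\|y\|+C\|y-Ax\|,$$
where $C$ depends only on $t,L,\kappa$. The decoder is *efficient* if, on rational data, its running time is polynomial in $J$ and the input length.

## 4 The threshold for efficient sparse encoders

### 4.1 A Gaussian variational problem

For a random variable $W$ and $\rho>0$, the energy left after deleting probability mass $\rho$ is
$$\mathcal T_\rho(W):=\min_{0\le\chi\le1,\ \mathbb E\chi\le\rho}\mathbb E[W^2(1-\chi)]=\max_{\tau\ge0}\big\{\mathbb E\min(W^2,\tau^2)-\rho\tau^2\big\}.\tag{2}$$
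The two expressions agree because both are attained by cutting $|W|$ at its upper $\rho$-quantile.

**Definition 2.** A *model* is a pair $(X,Y)$ of finitely valued random variables, independent of $\gamma$, such that $X$ is real and is not a function of $Y$. Put $Z=X-\mathbb E[X|Y]$ and $D=\operatorname{Var}(X|Y)^{1/2}$. Define
$$c_t:=\sup_{(X,Y)}\ \min_{a^2+b^2=1}\ \frac{\mathcal T_{t\,\mathbb P(X\ne0)}(aZ+bD\gamma)}{\mathbb EZ^2},\qquad \kappa_t:=\frac1{c_t}.\tag{3}$$

One may think of $X$ as a coefficient of the signal, $Y$ as what the decoder knows about it, and $Z$ as its error. The error vector lies in the kernel of $A$. If we fix $b=0$, Bernoulli models give $\max_w w(1-tw)/(1-w)=1/\kappa_t^{\ell_1}$. Thus the classical threshold comes from a single kernel vector.

A few kernel directions can be searched exhaustively. A real obstruction must therefore hide among many directions, and their random combinations are Gaussian kernel vectors. This is the origin of the term $bD\gamma$.

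### 4.2 Recovery below the threshold

**Theorem 3.** *Let $t\ge2$ and $\kappa<\kappa_t$. There is a finite $L=L(t,\kappa)$ such that $\mathcal A(t,L,\kappa)$ has a deterministic efficient stable decoder.*

The proof is in Appendix A. The decoder does not need to know the noise level.

### 4.3 Hardness above the threshold

**Conjecture 4 (spiked Wishart).** *Fix $\alpha,\delta\in(0,1)$ and finitely supported laws $\pi_1,\dots,\pi_r$ with mean 0 and variance 1. Divide $\{1,\dots,N\}$ into $r$ known blocks of fixed proportions. Let $\vartheta$ have independent entries, with $\sqrt N\vartheta_i\sim\pi_j$ in block $j$. Then no randomized polynomial-time algorithm distinguishes, with probability $1-o(1)$, between $\lceil(1-\alpha)N\rceil$ independent samples of $\mathcal N(0,I)$ and as many samples of $\mathcal N(0,I-(1-\delta)\vartheta\vartheta^\top)$.*

The second covariance is replaced by $I$ in the rare event that it is not positive definite. For $r=1$, this hardness was predicted by Bandeira et al. (2020), who proved the corresponding bound for low-degree polynomials. Our statement also allows the prior to differ between finitely many blocks.

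**Theorem 5.** *Assume Conjecture 4. If $t\ge2$ and $\kappa>\kappa_t$, then $\mathcal A(t,\infty,\kappa)$ has no efficient stable decoder, even a randomized one with success probability $2/3$. For $t=2$ and $\kappa\ge10$, only the case $r=1$ of the conjecture is needed.*

The proof is in Appendix B. The theorem also rules out networks with the guarantee of Definition 1 whose weights can be computed from $A$ in polynomial time.

### 4.4 Sparse approximation via CNN encoders

**Theorem 6.** *Fix $t\ge2$ and constants with $C_2/C_1<\kappa_t$. There are $L,C<\infty$ with the following property. Suppose that Assumption 1 holds, and let $s\le s'<N$, $J\in\mathbb N$ and $B>0$. Then one can construct in polynomial time a CNN $\Phi$, with $\operatorname{poly}(m,N,J)$ parameters, such that whenever $\|f\|_{\mathcal C(\Omega)}\le B$,*
$$\|\Phi(\tilde f^m)\|_0\le s',\qquad \Big\|f-\sum_i\Phi(\tilde f^m)_iu_i\Big\|_{L_2}\le2^{-J}B+C\sqrt{\frac{s'+1}{s'-s+1}}\;\sigma_s(f).$$

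The proof is in Appendix C. The factor in front of $\sigma_s(f)$ is bounded for $s'=2s$ and is $O(\sqrt s)$ for $s'=s$. The corresponding factor in Li et al. (2026) has order $s\sqrt m$, and it multiplies the worst error over the input class.

**Remark 7.** For $s'=s$, the order $\sqrt s$ is necessary for every continuous encoder and every uniformly bounded orthonormal dictionary. Suppose that $|u_i|\le B$ and that the error is at most $\eta+C'\sigma_s(f)$. Consider $f=\sum_{i\le s+1}x_iu_i$ with $x$ in the standard simplex.

The closed sets $\{|\Phi_i|\le\eta\}$, $i\le s+1$, cover the simplex, and the $i$-th contains the facet $x_i=0$. By the covering form of Sperner's lemma they have a common point. There the error is at least $(s+1)^{-1/2}-\eta\sqrt{s+1}$, while $\sigma_s(f)\le B/(s+1)$. Letting $\eta\to0$ gives $C'\ge\sqrt{s+1}/B$. Liu and Barber (2018) found a related limitation of continuous thresholding.

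## 5 Explicit bounds for the threshold

### 5.1 Numerical estimates

**Proposition 8.** *We have $9<\kappa_2<10$. For every $t\ge2$,*
$$\kappa_t\ge\tfrac{50}{9}\big(t-\tfrac12\big)>\tfrac{25}{18}\,\kappa_t^{\ell_1}.$$

The proof is in Appendix D.

**Example (subsampled orthonormal bases).** Let $\nu$ be uniform on $N$ points, and sample $m$ distinct points. Then the upper inequality holds with $L=\infty$ and $C_2=N/m$. For $t=2$, the best ratio $C_1/C_2$ is the smallest fraction of the energy of a $2s$-sparse function that the samples retain. To guarantee recovery, $\ell_1$ minimization needs more than $17.1\%$. By Theorem 3, one ninth suffices.

The matrices in the proof of Theorem 5 are orthogonal projections, which are equivalent to subsampled orthonormal bases. Hence one tenth does not suffice, under the conjecture of Bandeira et al.

### 5.2 Discussion

Table 1 compares the guarantees for $t=2$ and large $L$.

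| Method | Condition | Cost |
|---|---|---|
| Best $s$-term fit (Li et al., 2026) | any $C_1>0$ | search over all supports |
| Thresholding CNN (Li et al., 2026) | coherence below $1/(2s-1)$ | polynomial |
| $\ell_1$ minimization (Cai and Zhang, 2014) | $C_2/C_1<3+2\sqrt2$ | polynomial |
| Theorems 3 and 6 | $C_2/C_1<\kappa_2\in(9,10)$ | polynomial |
| Any stable decoder (Theorem 5) | $C_2/C_1>\kappa_2$ | not polynomial, under Conjecture 4 |

*Table 1: Conditions for sparse recovery from samples.*

Our results locate a boundary of computational complexity. The constant $L$ and the degree of the polynomial are very large, and the decoder is not meant for practical use.

## 6 Conclusion and future work

Universal discretization can replace incoherence in the construction of sparse encoders when the ratio of its constants is below $\kappa_t$. Under Conjecture 4, this bound cannot be raised.

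We have not determined the threshold for a prescribed small $L$, such as $L=2$. Also, Theorem 5 concerns networks that can be constructed efficiently. It does not decide whether small networks that are hard to find exist above $\kappa_t$.

## Appendix A. Proof of Theorem 3

Put $c=1/\kappa>c_t$. Enlarging $\kappa$ if necessary, we may assume $c<1$. Let $\varepsilon>0$ be a small rational number, and set
$$\theta=\varepsilon^{20},\qquad L=4\varepsilon^{-2}.$$
Constants in $O(\cdot)$ depend only on $t$ and $\kappa$. The decoder repeats the following refinement step.

**Lemma 9.** *For fixed $\varepsilon$ there is a polynomial-time procedure with the following property. It receives $(A,s)\in\mathcal A(t,L,\kappa)$ with $s\ge\varepsilon^{-6}$, a vector $y$, an $s$-sparse $\hat x$ and $\Delta>0$, and it returns a list of vectors. If $x$ is $s$-sparse, $\|x-\hat x\|\le\Delta/2$ and $\|Ax-y\|\le\varepsilon\Delta/2$, then the list contains $\bar x$ with $\|\bar x-x\|^2=O(\varepsilon)\Delta^2$.*

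**Proof.** Rescale so that $\Delta=1$. Put $e=x-\hat x$ and $S=\operatorname{supp}x$. Then $\|e\|\le1/2$ and $\|e\|_1\le\sqrt{s/2}$.

*Step 1: the procedure.* A *state* is a pair $P=(\bar e,M)$ with $\Gamma:=M-\bar e\bar e^\top\succeq0$. For a polynomial $p(v)$ of degree at most two, let $P[p]$ be its mean under $\mathcal N(\bar e,\Gamma)$. This is an affine function of $P$. Let $\mathcal K_0$ be the convex set of states with
$$\operatorname{tr}M\le1,\qquad\|\bar e\|_1\le\sqrt s,\qquad P\big[\|A(\hat x+v)-y\|^2\big]\le\varepsilon^2 .$$
Define
$$\Psi(P)=\|\bar e\|^2+\|M\|_F^2+\sum_iM_{ii}\log M_{ii},\qquad |P|^2=\|\bar e\|^2+\|M\|_F^2+\|\operatorname{diag}M\|_1^2 .$$
On $\mathcal K_0$ we have $-1-\log N\le\Psi\le2$. Moreover, $\Psi$ is 1-strongly convex for the norm $|\cdot|$, because $\sum_ih_i^2/M_{ii}\ge\|h\|_1^2$.

In round $j$, find $P=(\bar e,M)\in\mathcal K_j$ that minimizes $\Psi$ up to $\theta^2/16$. Add $\bar x=\hat x+\bar e$ to the list. Put $d_i=\sqrt{\Gamma_{ii}}$ and
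$$T=\operatorname{supp}\hat x\cup\{i:|\bar e_i|>\varepsilon^2/\sqrt s\},\qquad \Lambda=\{i\in T:\ |\bar x_i|,\,d_i\le1/(\varepsilon\sqrt s)\},\qquad R=\Lambda^c .$$
The $\ell_1$ constraint gives
$$|T|\le2s\varepsilon^{-2},\qquad\|\bar e_{T^c}\|\le\varepsilon.\tag{4}$$
Divide $\Lambda$ into $O(\varepsilon^{-6})$ *cells*, according to the square of side $\varepsilon^2/\sqrt s$ that contains $(\bar x_i,d_i)$. Choose $q$ with $\|q\|\le1$ and $q^\top\Gamma q\ge\|\Gamma\|-\theta$. The *tests* of this round are the following polynomials:

- $|E|^{-1/2}\sum_{i\in E}v_i$, for each nonempty cell $E$;
- $\sum_{i\in E}(v_i-\bar e_i)^2$, for each cell $E$ and for $E=R$;
- $\langle q,v\rangle$ and $\langle q,v\rangle^2$.

The value of each test is a 3-Lipschitz function of the state. To keep bit lengths bounded, we round the coefficients so that these values change by at most $\theta$ on $\mathcal K_0$.

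We also use the quadratic form
$$Q(v)=\min\big\{(1+\varepsilon)\|v'\|^2-\|Av'\|^2:\ v'=v\text{ outside }T\big\}.$$
It is a Schur complement. It is well defined because $(1+\varepsilon)I-A^\top A$ is positive definite on vectors supported in $T$. By its definition and (1),
$$Q(v)\le2\|v_{T^c}\|^2\ \text{ for all }v,\qquad Q(v)\ge0\ \text{ if }\|v\|_0\le2s\varepsilon^{-2}.\tag{5}$$

For each test $p$, guess a multiple $\lambda_p$ of $\theta$ in $[-5,5]$, and let
$$\mathcal K_{j+1}=\{P'\in\mathcal K_j:\ P'[Q]\ge-\varepsilon,\ \ |P'[p]-\lambda_p|\le\theta\text{ for all tests }p\}.$$
Explore all sequences of guesses for $\lceil8\theta^{-2}(3+\log N)\rceil+2$ rounds. Each round has boundedly many choices, so the tree has polynomial size.

Follow the branch on which $|p(e)-\lambda_p|\le\theta/2$ always holds. There $(e,ee^\top)$ satisfies every constraint, with slack in all of them except semidefiniteness. Adding a small multiple of $I$ to $ee^\top$ shows that each $\mathcal K_j$ contains a ball of radius $2^{-\operatorname{poly}}$. The ellipsoid method (Grötschel et al., 1988) therefore finds the required feasible near-minimizers in polynomial time. Other branches are abandoned if it fails.

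*Step 2: a stable round.* For consecutive states $P,P'$ on this branch, strong convexity at their midpoint gives
$$\Psi(P')-\Psi(P)\ge\tfrac14|P'-P|^2-\tfrac18\theta^2 .$$
By the bounds on $\Psi$, some round has $|P'-P|\le\theta$. Fix this round, and use primes for quantities that belong to $P'$. Every test satisfies $P[p]=p(e)+O(\theta)$.

Let $z=x-\bar x=e-\bar e$. We must show that $\|z\|^2=O(\varepsilon)$. The first two kinds of tests give
$$|E|^{-1/2}\sum_{i\in E}z_i=O(\theta),\qquad\|z_E\|^2=\|d_E\|^2+O(\theta)\tag{6}$$
for all cells, and the second relation also holds for $R$. The last two tests give $q^\top\Gamma q=O(\theta)$, hence $\|\Gamma\|=O(\theta)$. Since $P'$ is close to $P$, and $\|\Gamma'\|_F^2\le\|\Gamma'\|\operatorname{tr}\Gamma'$, we obtain
$$\|\Gamma'\|_F=O(\sqrt\theta),\qquad\|d'-d\|=O(\sqrt\theta),\qquad\operatorname{tr}\Gamma'=\|z\|^2+O(\varepsilon).\tag{7}$$

*Step 3: extracting a model.* For $i$ in a cell $E$, let $z_i^\circ$ be $x_i$ minus the average of $x$ on $E$. Let $d_i^\circ$ be the root mean square of $z^\circ$ on $E$. Both $\bar x$ and $d$ vary by at most $\varepsilon^2/\sqrt s$ on a cell. Summing squares over the cells and using (4), (6) and (7) gives
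$$\|z_\Lambda-z^\circ\|=O(\varepsilon),\qquad\|d'_\Lambda-d^\circ\|=O(\varepsilon).\tag{8}$$

List the numbers $x_i$, $i\in\Lambda$, labelled by their cells. Append one more cell with $n$ entries, two equal to $\pm\|z_R\|/\sqrt2$ and the others zero. Let $(X,Y)$ be the value and label of a uniformly chosen entry. The sum of $Z^2$ over the list is
$$\|z^\circ\|^2+\|z_R\|^2=\|z\|^2+O(\varepsilon).$$
If it vanishes, we are done. Otherwise apply (3) to this model and multiply by the length of the list.

On the appended zeros, the variable in (3) equals $b\|z_R\|n^{-1/2}\gamma$. By Cauchy–Schwarz, deleting total mass $t(s+2)$ there removes energy at most $\|z_R\|^2\sqrt{3t(s+2)/n}$. Taking $n$ large, we obtain $a^2+b^2=1$ and functions $\chi_i:\mathbb R\to[0,1]$ such that
$$\sum_{i\in\Lambda}\mathbb E\chi_i(\gamma)\le t(|S\cap\Lambda|+2),\tag{9}$$
$$\sum_{i\in\Lambda}\mathbb E\big[(az_i^\circ+bd_i^\circ\gamma)^2(1-\chi_i(\gamma))\big]+b^2\|z_R\|^2\le c_t\|z\|^2+O(\varepsilon).\tag{10}$$

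*Step 4: a concentrated vector near the kernel.* Let $g\sim\mathcal N(0,\Gamma')$ and $\zeta=az+bg$. The data constraint gives $\|Az\|\le2\varepsilon$ and $\mathbb E\|Ag\|^2\le\varepsilon^2$. With (7), this yields
$$\mathbb E\|A\zeta\|^2=O(\varepsilon^2),\qquad\mathbb E\|\zeta\|^2=\|z\|^2+O(\varepsilon).\tag{11}$$
For $i\in\Lambda$, put $\gamma_i=g_i/d_i'$ if $d_i'\ge\varepsilon^2/\sqrt s$. Otherwise let $\gamma_i$ be a new independent standard Gaussian. By (4) and (8),
$$\sum_{i\in\Lambda}\mathbb E(\zeta_i-az_i^\circ-bd_i^\circ\gamma_i)^2=O(\varepsilon^2).\tag{12}$$

Let the random set $U$ contain $T\setminus\Lambda$. Given the Gaussians, let it also contain each $i\in\Lambda$ independently with probability $\chi_i(\gamma_i)$. Split $\zeta=u+r$, where
$$u=\zeta_U+a\,e_{T^c},\qquad r=\zeta_{\Lambda\setminus U}+(bg-a\bar e)_{T^c}.$$
Since $T^c\subset R$, relations (6) and (7) give $\mathbb E\|g_{T^c}\|^2\le\|z_R\|^2+O(\varepsilon)$. Hence (4), (10) and (12) imply
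$$\mathbb E\|r\|^2\le c_t\|z\|^2+O(\varepsilon),\qquad\mathbb E\langle u,r\rangle=-a^2\langle e_{T^c},\bar e_{T^c}\rangle=O(\varepsilon).\tag{13}$$

We next show that $u$ is almost $ts$-sparse. It has at most $K:=|U|+|S\setminus T|$ nonzero entries. Outside $S$ we have $\bar x_i=-z_i$, so $T\setminus(\Lambda\cup S)$ has at most $5\varepsilon^2s$ elements. By (9),
$$\mathbb EK\le ts+O(\varepsilon^2s).$$
For $i\ne j$, Hermite expansion gives Gebelein's inequality $|\operatorname{Cov}(\chi_i(\gamma_i),\chi_j(\gamma_j))|\le|\mathbb E\gamma_i\gamma_j|$. Therefore
$$\operatorname{Var}K\le|T|+s\varepsilon^{-4}\,|T|\,\|\Gamma'\|_F=O(\varepsilon^4s^2).$$
Let $u''$ be what remains of $u$ after its $\lfloor ts\rfloor$ largest entries are removed. Then $\|u''\|^2\le s^{-1}(K-\lfloor ts\rfloor)_+\|u\|^2$. Since $\mathbb E\|u\|^4=O(1)$, Cauchy–Schwarz gives $\mathbb E\|u''\|^2=O(\varepsilon^2)$. By (1), $\|Au\|\ge\sqrt c\,\|u\|-2\|u''\|$. Consequently,
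$$\mathbb E\|Au\|^2\ge c\,\mathbb E\|u\|^2-O(\varepsilon).\tag{14}$$

*Step 5: the upper inequality.* Put
$$w=u-(1-c)\zeta=cu-(1-c)r .$$
This vector need not be sparse, so we use $Q$. Outside $T$, it equals $ah-(1-c)bg$, where $h=ce+(1-c)\bar e$. Thus
$$\mathbb EQ(w)=a^2Q(h)+(1-c)^2b^2\,\mathbb EQ(g).$$
By (4), (5) and the constraint on $P'$,
$$\mathbb EQ(g)=P'[Q]-Q(\bar e')\ge-O(\varepsilon).$$

For $Q(h)$ we use Maurey's sampling argument, as in Oliveira (2016). Since $\|h\|_1\le\sqrt s$, averaging $\lceil s/\varepsilon\rceil$ randomly sampled coordinates gives a vector $\tilde h$ with at most that many nonzero entries, with mean $h$, and with $\mathbb E\|\tilde h-h\|^2\le\varepsilon$. By (5),
$$Q(h)=\mathbb EQ(\tilde h)-\mathbb EQ(\tilde h-h)\ge-2\varepsilon .$$
As $Q(w)\le(1+\varepsilon)\|w\|^2-\|Aw\|^2$, it follows that $\mathbb E\|Aw\|^2\le\mathbb E\|w\|^2+O(\varepsilon)$.

Combining this with (11), (13) and (14), we get
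$$c\,\mathbb E\|u\|^2\le c^2\,\mathbb E\|u\|^2+(1-c)^2\,\mathbb E\|r\|^2+O(\varepsilon).$$
After division by $1-c$, this becomes $c\,\mathbb E\|\zeta\|^2\le\mathbb E\|r\|^2+O(\varepsilon)$. By (11) and (13), $(c-c_t)\|z\|^2=O(\varepsilon)$. ∎

**Proof of Theorem 3.** If $s<\varepsilon^{-6}$, solve least squares on all supports of size $s$. Otherwise start with $\hat x=0$ and repeat the following step.

Let $\varrho=\|A\hat x-y\|$, and apply Lemma 9 with a rational $\Delta\in[4\sqrt\kappa\varrho,5\sqrt\kappa\varrho]$. Keep the $s$ largest entries of each listed vector. Among these candidates and $\hat x$, choose one with the smallest residual.

Let $x$ be $s$-sparse, and suppose $\|Ax-y\|\le\varepsilon\varrho$. By (1), the hypotheses of the lemma hold. For small enough $\varepsilon$, some listed vector is within $\varrho/10$ of $x$. Thresholding at most doubles this distance, so that candidate has residual at most $\varrho/4$.

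Put $J'=J+\lceil\log_2\kappa\rceil$, and stop if $\varrho\le2^{-J'}\|y\|$. Round all candidates to a fixed dyadic grid, with mesh a small multiple of $2^{-J'}\|y\|/\sqrt N$. This bounds bit lengths, and the residual still halves. After at most $J'$ steps,
$$\varrho\le\max\{2^{-J'}\|y\|,\ \varepsilon^{-1}\|Ax-y\|\}.$$
Finally, $\|\hat x-x\|\le\sqrt\kappa\,(\varrho+\|Ax-y\|)$. ∎

## Appendix B. Proof of Theorem 5

Choose a model whose value in (3) is $c'>1/\kappa$. Values of $Y$ with $D=0$ contribute no energy, and discarding them does not decrease $c'$. We may thus assume $D>0$ and $\mathbb EZ^2=1$. Put $w=\mathbb P(X\ne0)$. Constants in $O(\cdot)$ may depend on the model and on $t$.

*The instance.* Use one block for each value of $Y$, with the corresponding proportion. Its prior is the conditional law of $Z/D$. Let $\bar x_i$ and $d_i$ be the known values of $\mathbb E[X|Y]$ and $D$ on the block containing $i$.

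Given the samples, let $K$ be the orthogonal complement of their span, and put $V=\operatorname{diag}(d)K$. Let $A$ be the orthogonal projection onto $V^\perp$. For a small constant $\varepsilon>0$, set
$$y=A\bar x,\qquad s=\lfloor(1+\varepsilon)wN\rfloor .$$
All inequalities below have slack, so they survive rounding the data to rationals.

In the planted case, put $z=\sqrt N\operatorname{diag}(d)\vartheta$ and $x=\bar x+z$. The entries of $x$ are independent draws from the conditional laws of $X$. Thus $\|x\|_0\le s$ with probability $1-o(1)$.

Write the samples as $H^{1/2}g_j$, where $H=I-(1-\delta)\vartheta\vartheta^\top$ and the $g_j$ are standard Gaussian vectors. The orthogonal complement $K_0$ of the $g_j$ is a uniformly random subspace of dimension $\lfloor\alpha N\rfloor$, independent of $\vartheta$. We have
$$K=H^{-1/2}K_0\subset K_0+\mathbb R\vartheta .$$
Hence every vector in $V$ is a multiple of
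$$\zeta=az+b\sqrt N\operatorname{diag}(d)v,\qquad a^2+b^2=1,\quad v\in K_0,\quad\|v\|=1.\tag{15}$$

*The instance satisfies (1).* We use Milman's concentration theorem (Milman and Schechtman, 1986, Chapter 2). For every $\varepsilon>0$ there is $\alpha>0$ with the following property. Given a 1-Lipschitz function on the unit sphere of $\mathbb R^N$, with probability $1-o(1)$ it is within $\varepsilon$ of its median at all unit vectors of a uniformly random subspace of dimension at most $\alpha N$.

Fix $(a,b)$ and $\tau\in[0,\infty]$. The function
$$v\mapsto\Big(\frac1N\sum_i\min(\zeta_i^2,\tau^2)\Big)^{1/2}$$
is $\max_id_i$-Lipschitz. By the law of large numbers, its median given $\vartheta$ converges in probability to $\big(\mathbb E\min((aZ+bD\gamma)^2,\tau^2)\big)^{1/2}$.

Apply the theorem at each point of a finite $\varepsilon$-net of the circle, both with $\tau=\infty$ and with the maximizer in (2) for $\rho=tw$. For small $\alpha\le1/2$, with probability $1-o(1)$, all vectors (15) then satisfy
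$$\|\zeta\|^2\le(1+O(\varepsilon))N,\qquad\|\zeta_{U^c}\|^2\ge(c'-O(\varepsilon))N\quad\text{whenever }|U|\le twN .$$
Here we used $\|\zeta_{U^c}\|^2\ge\sum_i\min(\zeta_i^2,\tau^2)-|U|\tau^2$ at the net points, and the triangle inequality between them.

Enlarging the set of largest entries from size $twN$ to size $ts$ removes only $O(\varepsilon)\|\zeta\|^2$ more energy. For small $\varepsilon$, we conclude that $\|\zeta_U\|^2\le(1-c'')\|\zeta\|^2$ for all $\zeta\in V$ and $|U|\le ts$, where $c''>1/\kappa$.

By duality, the projection onto $V$ of a $ts$-sparse vector $u$ has squared norm at most $(1-c'')\|u\|^2$. Therefore $\|Au\|^2\ge c''\|u\|^2$, and $(A,s)\in\mathcal A(t,\infty,\kappa)$.

*The noise is small.* The projection of $\vartheta/\|\vartheta\|$ onto $K_0$ has squared norm $\alpha+o(1)$. Applying $H^{-1/2}$ multiplies its component along $\vartheta$ by $(\delta+o(1))^{-1/2}$ and fixes the orthogonal component. The result lies in $K$. Thus, with probability $1-o(1)$,
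$$\operatorname{dist}(\vartheta,K)\le2\sqrt{\delta/\alpha},\qquad\|Ax-y\|=\operatorname{dist}(z,V)=O\big(\sqrt{\delta N/\alpha}\big).\tag{16}$$

*The test.* Run the supposed decoder with $J=N$, stopping it at its time bound. Round each output coordinate to the finite range $F$ of $X$, obtaining $x'\in F^N$. Put $v'=\operatorname{diag}(d)^{-1}(x'-\bar x)$. Declare "planted" if
$$v'\ne0\quad\text{and}\quad\operatorname{dist}(v',K)\le\eta\|v'\| .$$

Under the null hypothesis, $K$ is uniformly random and has codimension at least $N/2$. By the standard small-ball bound for random projections, a fixed nonzero vector passes with probability at most $(3\eta)^{N/2}$. Choose $\eta<1/(3|F|^2)$. Then, with probability $1-o(1)$, no element of $F^N$ passes.

In the planted case, rounding at most doubles the decoder's error. By (16) and stability, $x'$ passes once $\delta$ is small enough in terms of $\alpha$, $\eta$ and the stability constant. A randomized decoder is run $N$ times. This contradicts Conjecture 4.

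For $t=2$, Appendix D gives a model with constant $Y$ and value greater than $1/10$. This proves the last assertion. ∎

## Appendix C. Proof of Theorem 6

By scaling, assume $B=1$. Fix $\kappa$ strictly between $C_2/C_1$ and $\kappa_t$, and take $L$ from Theorem 3. Let $x$ be the coefficient vector of a best $s$-term approximation of $f$ in $\mathcal C(\Omega)$. With $y=(mC_2)^{-1/2}\tilde f^m$, we have
$$\|x\|\le2,\qquad\|y-Ax\|\le C_2^{-1/2}\sigma_s(f).$$
Replace $A$ by a close rational matrix satisfying (1). Restrict the decoder to inputs on a dyadic grid of mesh $h$. With $O(J+\log(mN))$ digits, and an accuracy parameter of the same order, its output at any grid point within $2h\sqrt m$ of $y$ has error at most
$$\beta:=2^{-J}/(4\sqrt N)+C'\sigma_s(f).$$
This computation is a Boolean circuit of polynomial size that can be constructed in polynomial time. ReLU units simulate its gates exactly on binary inputs.

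A ReLU network cannot quantize near a grid boundary. We use shifts and a median, as in Lu et al. (2021). Put $n=4m+1$, and feed $n$ copies of the circuit with the vectors $y+(\ell h/n)\mathbf 1$, $0\le\ell<n$. Successive comparisons with steep ramps extract the digits of a coordinate exactly if its distance from $h\mathbb Z$ is at least $h/(2n)$. Each coordinate spoils at most one copy. So at most $m$ copies are bad, and all the others have error at most $\beta$.

Let $v$ be the coordinatewise median of the outputs. For each $i$, at least $m+1$ good outputs are as far from $x_i$ as $v_i$ is. Summing over $i$ gives $(m+1)\|v-x\|^2\le n\beta^2$, so $\|v-x\|\le2\beta$.

Soft-threshold $v$ at its $(s'+1)$-th largest absolute entry $\tau$. The result is $s'$-sparse, and $(s'-s+1)\tau^2\le\|v-x\|^2$. Thresholding does not increase errors outside $\operatorname{supp}x$. The final coefficient error is therefore at most
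$$\|v-x\|+\sqrt s\,\tau\le2\beta\Big(1+\sqrt{\frac{s}{s'-s+1}}\Big).$$
Orthonormality and the triangle inequality give the stated bound.

Medians and order statistics are computed by sorting networks, whose comparators are ReLU networks. Finally, $\lceil\log_2m\rceil$ convolutional layers with kernel size and stride 2 move the positive and negative parts of all samples into separate channels. At spatial length one, a multi-channel layer is a fully connected layer. Hence the whole construction is a CNN of polynomial size. ∎

## Appendix D. Proof of Proposition 8

### D.1 Upper bounds for $c_t$

Take $b/a=0.3/\sqrt{t-1}$. Condition on a value of $Y$ with $D>0$, and put $w=\mathbb P(X\ne0\mid Y)$. If $tw\ge1$, delete everything. Otherwise delete $\{X\ne0\}$ and a fraction $\eta=(t-1)w/(1-w)$ of $\{X=0\}$. The deleted mass is $tw$.

By Cauchy–Schwarz, $\mathbb E[X|Y]^2\le D^2w/(1-w)$. After a change of sign of $\gamma$ if necessary, the remaining energy is
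$$\frac{a^2D^2}{t-1+\eta}\;\mathbb E\big[(\lambda+0.3\gamma)^2(1-\chi(\gamma))\big],\qquad0\le\lambda\le\sqrt\eta,$$
where we may choose any $\chi$ with $0\le\chi\le1$ and $\mathbb E\chi=\eta$. The expectation is convex in $\lambda$. At $\lambda=0$ it is at most $0.09$. At $\lambda=\sqrt\eta$ it equals
$$h(\eta)=\eta-\eta^2-0.6\sqrt\eta\,m_1+0.09(1-m_2),\qquad m_j=\mathbb E[\gamma^j\chi(\gamma)].$$

Let $\chi$ interpolate linearly between the indicators of $\{\gamma>\tau\}$ for $\tau=\infty,1,\frac12,0,-\infty$. To five decimals, the triples $(\eta,m_1,m_2)$ at these nodes are
$$(0,0,0),\quad(.15866,.24197,.40063),\quad(.30854,.35207,.48457),\quad(.5,.39894,.5),\quad(1,0,1).$$
On the four intervals between the nodes we obtain the following bounds.

| Interval | Lower bounds for $m_1;\ m_2$ | Inequalities used | Upper bound for $h$ |
|---|---|---|---|
| 1 | $1.525\eta;\ 2.525\eta$ | $\eta^{3/2}\ge\frac\eta2-\frac1{54}$ | $.107+.316\eta-\eta^2$ |
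| 2 | $.125+.734\eta;\ .311+.56\eta$ | $\sqrt\eta\ge\eta+.23$, $\ \eta^{3/2}\ge\frac{3\eta}4-\frac1{16}$ | $.073+.545\eta-\eta^2$ |
| 3 | $.352;\ .484$ | $\sqrt\eta\ge\eta+.2$ | $.005+.789\eta-\eta^2$ |
| 4 | $.797(1-\eta);\ \eta$ | $\sqrt\eta\ge.7$ | $(1-\eta)(\eta-.24)$ |

Completing the square in each row gives $h(\eta)\le0.12\,(1+\min\{\eta,\frac12\})$. Averaging over $Y$, we obtain
$$c_t\le\frac{0.18\,a^2}{t-\frac12}.$$
For $t=2$, this equals $0.12/1.09<1/9$. For general $t$, use $a^2\le1$ and $\kappa_t^{\ell_1}<4(t-\frac12)$.

### D.2 A lower bound for $c_2$

Let $Y$ be constant and let $X$ be Bernoulli with mean $1/6$. For $b=0$, the ratio in (3) is $2/15>1/10$.

For $b\ne0$, rescale the Gaussian term to variance one. Up to sign, the variable is then $\mu+\gamma$ with probability $5/6$ and $5\mu+\gamma$ with probability $1/6$, for some $\mu\ge0$. Its second moment is $1+5\mu^2$. Denote its value under $\mathcal T_{1/3}$ by $G(\mu)$. By continuity on the circle, it suffices to prove
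$$G(\mu)>0.1+0.5\mu^2\qquad(\mu\ge0).\tag{17}$$

By (2), for every $\tau\ge0$,
$$G(\mu)\ge\tfrac23\tau^2-\tfrac56I(\mu)-\tfrac16I(5\mu),\tag{18}$$
where
$$I(\lambda):=\mathbb E\big(\tau^2-(\lambda+\gamma)^2\big)_+=(\tau^2-\lambda^2-1)\,\mathbb P(|\lambda+\gamma|\le\tau)+(\tau+\lambda)\varphi(\tau-\lambda)+(\tau-\lambda)\varphi(\tau+\lambda).$$
Taking $(\mu,\tau)=(0,1)$, $(0.4,1.2)$ and $(0.6,1.4)$ gives
$$G(0)>0.182,\qquad G(0.4)>0.299,\qquad G(0.6)>0.397 .$$
The function $G$ is nondecreasing, because $|\lambda+\gamma|$ increases stochastically with $\lambda\ge0$. The right side of (17) equals $0.18$, $0.28$ and $0.345$ at $\mu=0.4$, $0.6$ and $0.7$. This proves (17) for $\mu\le0.7$.

For $\mu\ge0.7$, take $\tau=\mu+q$, where $\mathbb P(\gamma\le q)=4/5$. Thus $q\approx0.84162$ and $\varphi(q)\approx0.27996$. Put $k=2\mu+q$ and $k'=4\mu-q$. The bound $\int_0^\infty v^j\varphi(k+v)\,dv\le j!\,\varphi(k)/k^{j+1}$ gives
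$$I(\mu)\le\tfrac45\tau^2-\mathbb E\big[(\mu+\gamma)^2;\gamma\le q\big]+\varphi(k)\Big(\frac{2\tau}{k^2}+\frac2{k^3}\Big),\qquad I(5\mu)\le\frac{2\tau\varphi(k')}{k'^2}.$$
The terms containing $\varphi(k)$ and $\varphi(k')$ decrease with $\mu$. Their total contribution to (18) at $\mu=0.7$ is less than $0.03$. Also,
$$\mathbb E\big[(\mu+\gamma)^2;\gamma\le q\big]=\tfrac45(\mu^2+1)-(2\mu+q)\varphi(q).$$
Therefore
$$G(\mu)-0.1-0.5\mu^2\ge\tfrac16\mu^2-0.467\mu+0.34>0 .$$
This proves (17). Hence $c_2>1/10$. ∎
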